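# The Latency Cost of a Small Capacity Blowup in Page Placement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Meyerson, Munagala and Plotkin asked whether there is a lower bound on the capacity blowup needed to approximate PAGE-PLACEMENT. We give one. Suppose each cache holds a fixed number $k\ge2$ of pages, memory must be respected, and user capacity may be exceeded by a factor $1+\epsilon$ (rounded up). For every sufficiently small fixed $\epsilon$, we show that it is NP-hard to approximate the latency within $\Omega(\frac1\epsilon\log\frac1\epsilon)$. When distances between distinct sites differ by a factor of at most $\rho\le\log\frac1\epsilon$, and caches may share a site, we show that the best polynomial-time ratio is $\Theta(\rho/\epsilon)$ unless P = NP. Finally, we show that a memory blowup of $\beta\ge4$ reduces the ratio to $O(1+\log\frac1\epsilon/\log\beta)$ in every metric. For fixed $k\ge2$, no better order is possible relative to the linear program of Meyerson et al.

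## 1 Introduction

A web cache can store only a limited number of pages and serve only a limited number of users. In the PAGE-PLACEMENT problem of Meyerson, Munagala and Plotkin [13], we place pages in $C$ given caches and assign users to them under both limits, so as to minimize total latency. Their algorithm is within a factor of 5 of the optimum and exceeds both capacities by a factor of $O(\log C)$. They asked whether this blowup can be made constant, and whether it has a lower bound.

Guha and Munagala [10] obtained a constant ratio with a constant blowup. One would next hope to keep the constant ratio and bring the blowup down to $1+\epsilon$, paying for small $\epsilon$ only in running time. The packing constraints alone do not prevent this, since they admit a dual approximation scheme [6]. We show that it is nevertheless impossible unless P = NP.

First, we consider algorithms that respect memory and exceed user capacity by a factor $1+\epsilon$. For any fixed memory size of at least two pages and any sufficiently small $\epsilon$, we prove NP-hardness of approximation within $\Omega(\frac1\epsilon\log\frac1\epsilon)$. The bound holds even if the algorithm may redistribute memory among the caches and store $\delta C$ additional copies, for an absolute constant $\delta>0$. It follows that an $\alpha$-approximation for PAGE-PLACEMENT needs blowup $1+\Omega(\frac{\log\alpha}{\alpha})$, already for caches of two pages.

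The factor $1/\epsilon$ comes from replication. A good solution can balance loads by shifting an $O(\epsilon)$ fraction of a page's users between copies of that page. Finding consistent shifts is NP-hard, and an algorithm that fails to find them must move whole pages. The logarithm comes from forcing those pages to travel far.

Second, we show that the lower bound is tight on the class of networks where it is proved. For fixed memory size and fixed $\epsilon$, we give a $20\rho/\epsilon$-approximation that respects memory. Here $\rho$ is the ratio of the largest to the smallest distance between distinct sites. This settles the order of the best ratio for all $\rho\le\log\frac1\epsilon$. In particular, it is $\Theta(1/\epsilon)$ when every remote request costs the same. We do not obtain a matching upper bound for larger $\rho$.

Third, we show that the dependence on $\epsilon$ falls exponentially when memory may grow by a factor $\beta\ge4$. The ratio becomes $O(1+\log\min(C,1/\epsilon)/\log\beta)$ in any metric, and $\epsilon=0$ is allowed. For fixed memory size, an example shows that this is the best guarantee relative to the linear program of [13]. With exact user capacities, staying within a constant factor of that program requires a memory blowup of $C^{\Omega(1)}$.

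### 1.1 Previous Work

Without user capacities, the problem is known as data placement. Baev, Rajaraman and Swamy [2] show that it is APX-hard and give a 10-approximation with no blowup; Etesami [7] gives a recent improvement. Angel et al. [1] solve a version of page placement with a constant number of clients. To our knowledge, no earlier hardness factor for PAGE-PLACEMENT grows with $1/\epsilon$.

Without distances, the problem is bin packing with splittable items and cardinality constraints. Feasibility is strongly NP-hard, which rules out blowup exactly 1. This argument says nothing about any fixed $\epsilon>0$, because of the dual schemes of Epstein, Levin and van Stee [6]; see also Shachnai and Tamir [14]. Our Section 3 uses the size rounding and enumeration that are standard in such schemes.

Blowup $1+\epsilon$ has also been studied for related location problems. Bateni and Hajiaghayi [3] obtain a logarithmic ratio for unsplittable facility location. Byrka, Rybicki and Uniyal [4] obtain $O(1/\epsilon^2)$ for uniform capacitated $k$-median.

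Our reduction starts from the graph balancing gadget of Ebenlendr, Krčál and Sgall [5]. It encodes names in item sizes, as do the classical reductions to numerical matching [9]. Section 4 uses the forest structure of basic solutions, as in [12], and shallow trees of bounded degree, as in [11].

### 1.2 Organization of the Paper

Section 2 defines the problem and proves the lower bound. Section 3 gives the matching algorithm for bounded aspect ratio. Section 4 treats memory blowup, and Section 5 lists open problems. Two routine proofs appear in Appendix A.

## 2 PAGE-PLACEMENT with Exact Memory

We are given a metric $d$ on a set of *sites*, together with $C$ caches and an explicit list of users located at these sites. Several caches may share a site. User $u$ requests one page $p_u$.

An *assignment* stores copies of pages in caches and sends each user to a cache holding the requested page. Its *cost* is the total distance from users to their caches. It is *feasible* if each cache has at most $k=cap_p$ pages and at most $cap_u$ users. We write $OPT$ for the least cost of a feasible assignment.

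An *$\epsilon$-solution* has at most $k$ pages and at most $\lceil(1+\epsilon)cap_u\rceil$ users on each cache. An *$(\alpha,\epsilon)$-approximation* is a polynomial-time algorithm that, on every feasible instance, returns an $\epsilon$-solution of cost at most $\alpha\cdot OPT$.

### 2.1 Construction

We use the following theorem of Feige [8]. Consider formulas on $n$ variables in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some constant $\eta\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every truth assignment falsifies at least an $\eta$ fraction of the clauses. We call the latter formulas *$\eta$-unsatisfiable*.

**The graph.** Following [5], build a graph $(V,E)$ with one vertex for each literal and one for each clause.

- Join the two literals of each variable by an edge of weight $w_e=5$.
- Join each clause to each of its literals by an edge of weight $w_e=1$.
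- Give each literal the budget $b_v=5$ and each clause the budget $b_v=2$.

Let $E_v$ be the set of edges at $v$, and let $\Delta_v=|E_v|$. Then
$$1\le\Delta_v\le6,\qquad |E|=6n,\qquad \sum_e w_e=10n,\qquad \sum_v b_v=\tfrac{40}{3}n .$$
In an orientation of the edges, $v$ is *overloaded* if the edges pointing to $v$ have total weight greater than $b_v$.

**Lemma 1.** *If the formula is satisfiable, some orientation has no overloaded vertex. If it is $\eta$-unsatisfiable, every orientation has at least $\eta n/3$ overloaded vertices.*

*Proof.* See Appendix A. □

**The network.** Fix an integer $r$ with $1\le r\le\frac1{100}\log_{10}\frac1\epsilon$. The sites are the edges in $E$. The distance $d(e,f)$ is the smaller of $r$ and the distance from $e$ to $f$ in the line graph. Each site has two caches, so $C=12n=\sum_v\Delta_v$. Define
$$B(v)=\{f\in E:\ d(e,f)<r\text{ for some }e\in E_v\}\supseteq E_v .$$

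Since $\epsilon$ is fixed, the capacities can distinguish only a constant number of demand values. We therefore give the sites names that are unique only locally.

**Lemma 2.** *In polynomial time we can find integers $0\le s(e)\le10^{78r}$, for $e\in E$, such that:*

1. *for each $v$, the sites in $B(v)$ have distinct values of $s$;*
2. *if $j\le6$ and $s(e_1)+\dots+s(e_j)=s(f_1)+\dots+s(f_j)$, then the two multisets of summands are equal.*

*Proof.* See Appendix A. □

**The capacities.** Set
$$M=\lceil90/\eta\rceil,\qquad \delta=\eta/864,\qquad A=\lfloor1/(2000\epsilon)\rfloor,\qquad U=100A,\qquad a_e=A+Ms(e).$$
We have $s(e)\le\epsilon^{-0.78}$. Hence there is an absolute constant $0<\epsilon_0\le10^{-100}$ such that, for all $\epsilon\le\epsilon_0$,
$$A\ge\max\Big(M,\frac1{4000\epsilon}\Big),\qquad A\le a_e,\qquad a_e+5\le1.1A. \tag{1}$$
We make no attempt to optimize constants.

We measure demand in *units* of $\lambda$ users, where $\lambda\ge40k$ is any fixed integer. Set $cap_u=\lambda U+k-2$. Since $\epsilon U\le1/20$,
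$$\lceil(1+\epsilon)cap_u\rceil\le\lambda U+\lambda/20+2k\le\lambda(U+0.1). \tag{2}$$

**The pages.** There are three kinds.

- Each site $e$ has two *local pages*, requested only at $e$. The *light* page has demand $a_e$ units and the *heavy* page has demand $a_e+w_e$ units.
- Each vertex $v$ has a *vertex page*, also called $v$. Its demand is $U-a_e$ units at each site $e\in E_v$, except that at one arbitrary such site we remove $b_v$ units. Its total demand is $D_v=\sum_{e\in E_v}(U-a_e)-b_v$.
- Each site has $2(k-2)$ *filler pages*, each requested by a single user at that site.

For fixed $k$ and $\epsilon$, the construction takes polynomial time.

### 2.2 Analysis

We first show that a satisfying truth assignment lets almost all users stay at their own sites.

**Lemma 3.** *If the formula is satisfiable, the instance is feasible and $OPT\le10\lambda n$.*

*Proof.* Take an orientation with no overloaded vertex. Consider a site $e=\{v,v'\}$ that points to $v$. One cache at $e$ stores page $v$ and the heavy page of $e$. The other stores page $v'$ and the light page. Each also stores $k-2$ of the site's fillers. All users of local pages and fillers are served at their own sites.

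The room left for page $v$ at a site $e\in E_v$ is $U-a_e-w_e$ units if $e$ points to $v$, and $U-a_e$ units otherwise. Since $v$ is not overloaded, the total room is at least $D_v$.

Serve as many users of $v$ as possible at their own sites. This leaves at most $w_e$ units at each site $e$ pointing to $v$, and none elsewhere. Send these users to the remaining room at other sites of $E_v$, at distance 1. The total cost is at most $\lambda\sum_ew_e=10\lambda n$. □

For the converse, fix any assignment with at most $\lceil(1+\epsilon)cap_u\rceil$ users on each cache and at most $(k+\delta)C$ copies in total. We place no limit on the memory of an individual cache. By (2), each cache serves at most $U+0.1$ units.

By (1), we have $D_v\ge\Delta_v(U-1.1A)$, and so
$$D_v-(\Delta_v-1)(U+0.1)\ \ge\ U-6.6A-0.5\ \ge\ 0.9U. \tag{3}$$
Thus page $v$ needs at least $\Delta_v$ copies. Every other page needs at least one. Call a page *regular* if it has exactly this minimum number of copies. Call a vertex $v$ *clean* if every cache holding page $v$ holds only regular pages.

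**Lemma 4.** *At most $\eta n/9$ vertices are not clean. If $v$ is clean, each of its $\Delta_v$ caches serves at least $0.9U$ units of page $v$ and holds no other vertex page.*

*Proof.* By (3), each copy of a regular vertex page serves at least $0.9U$ units. Two such copies cannot share a cache, which proves the second claim.

The minimum numbers of copies add up to $C+C+(k-2)C=kC$, so there are at most $\delta C$ excess copies. A page with $j\ge1$ excess copies has at most $6+j\le7j$ copies. Hence there are at most $\delta C$ irregular pages, and they appear in at most $7\delta C$ caches. Each of these caches holds at most one regular vertex page. The number of vertices that are not clean is therefore at most $8\delta C=\eta n/9$. □

For a clean vertex $v$, let $Q_v$ be the set of local pages in its caches. Each of these pages has only one copy, so the sets $Q_v$ are disjoint. Write $e_q$ for the site of a local page $q$, and $D_q$ for its demand in units. Let $W_v$ be the sum of $w_{e_q}$ over the heavy pages $q\in Q_v$.

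The instance has very little spare capacity. We show next that this determines the names of the pages in $Q_v$ for most vertices $v$.

**Lemma 5.** *All but at most $\eta n/9$ of the clean vertices $v$ satisfy both of the following: $W_v\le b_v$, and the multisets $\{s(e_q):q\in Q_v\}$ and $\{s(e):e\in E_v\}$ are equal.*

*Proof.* For a cache $c$, let $\sigma_c$ be $U$ minus the number of units of vertex and local pages that it serves. Then $\sigma_c\ge-0.1$. Adding up all demands gives
$$\sum_c\sigma_c=\sum_vb_v-\sum_ew_e=10n/3 .$$
For clean $v$, the sum of $\sigma_c$ over its caches is
$$\sigma(v)=\sum_{e\in E_v}a_e+b_v-\sum_{q\in Q_v}D_q .$$
This is an integer and is at least $-0.6$, so $\sigma(v)\ge0$. Distinct clean vertices use disjoint sets of caches, and therefore
$$\sum_{v\text{ clean}}\sigma(v)\le\sum_c(\sigma_c+0.1)\le5n .$$
It follows that at most $10n/M\le\eta n/9$ clean vertices have $\sigma(v)\ge M/2$.

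Take any other clean vertex, so that $0\le\sigma(v)<M/2$. By (1), each $D_q$ lies in $[A,1.1A]$, and $\sum_{e\in E_v}a_e+b_v$ lies in $[A\Delta_v,1.1A\Delta_v]$. If $|Q_v|>\Delta_v$, then
$$\sigma(v)\le1.1A\Delta_v-A(\Delta_v+1)<0 .$$
If $|Q_v|<\Delta_v$, then
$$\sigma(v)\ge A\Delta_v-1.1A(\Delta_v-1)\ge A/2\ge M/2 .$$
Hence $|Q_v|=\Delta_v$. The terms in $A$ cancel, leaving
$$M\Big(\sum_{e\in E_v}s(e)-\sum_{q\in Q_v}s(e_q)\Big)=\sigma(v)+W_v-b_v .$$
The right side is at least $-5$ and less than $M/2+30<M$. It is a multiple of $M$, so it is zero. This gives $W_v\le b_v$, and Lemma 2 gives the equality of the multisets. □

We can now show that many caches bring together pages whose users are far apart.

**Lemma 6.** *If the formula is $\eta$-unsatisfiable, the assignment costs at least $\lambda Ar\,\eta n/9$.*

*Proof.* Consider the clean vertices that satisfy the conclusion of Lemma 5. Call such a vertex $v$ *near* if $e_q\in B(v)$ for all $q\in Q_v$, and *far* otherwise. Names are distinct within $B(v)$. So if $v$ is near, then $Q_v$ consists of exactly one local page from each site of $E_v$.

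Orient the graph as follows. If both endpoints of $e$ are near, they hold the two different local pages of $e$; point $e$ to the one holding the heavy page. Otherwise, point $e$ to an endpoint that is not near.

A near vertex $v$ receives weight at most $W_v\le b_v$, so it is not overloaded. By Lemma 1, at least $\eta n/3$ vertices are not near. By Lemmas 4 and 5, at least $\eta n/9$ of them are far.

Let $v$ be far, and choose $q\in Q_v$ with $e_q\notin B(v)$. Every user of $q$ is at distance $r$ from every user of $v$. The cache holding $q$ serves at least $\lambda A$ users of $q$, and by Lemma 4 at least $\lambda A$ users of $v$. Form $\lambda A$ disjoint pairs, each with one user of each kind. By the triangle inequality, each pair pays at least $r$. Different far vertices use different caches, so these costs add. □

Put $Z=10\lambda n$. By (1), the bound in Lemma 6 is at least $\eta rZ/(360000\epsilon)$. Together with Lemma 3, this proves our main theorem, with $c_0=\eta/10^6$.

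**Theorem 1.** *There are absolute constants $c_0,\delta,\epsilon_0>0$ with the following property. Fix $k\ge2$, $0<\epsilon\le\epsilon_0$, and an integer $1\le r\le\frac1{100}\log_{10}\frac1\epsilon$. Given a number $Z>0$ and an instance with $cap_p=k$ and distances in $\{0,1,\dots,r\}$, it is NP-hard to distinguish the following cases.*

- *The instance is feasible and $OPT\le Z$.*
- *Every assignment with at most $\lceil(1+\epsilon)cap_u\rceil$ users per cache and at most $(k+\delta)C$ copies in total costs more than $c_0rZ/\epsilon$.*

*In particular, unless P = NP, every $(\alpha,\epsilon)$-approximation has $\alpha=\Omega(\frac1\epsilon\log\frac1\epsilon)$.*

For the last statement, take $r$ as large as allowed. An algorithm with $\alpha\le c_0r/\epsilon$ would distinguish the two cases: run it, and check the capacities and the cost of its output.

### 2.3 The Blowup Needed for a Given Ratio

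We can restate the theorem in the terms of the question in [13].

**Corollary 1.** *Assume P ≠ NP. There is an absolute constant $c_1>0$ such that the following holds for all fixed $k\ge2$ and $\alpha\ge2$. If a polynomial-time algorithm for instances with $cap_p=k$ has latency ratio $\alpha$ and exceeds each capacity by a factor of at most $1+\epsilon$, then*
$$\epsilon\ge\min\Big(\frac1k,\ \frac{c_1\log_2\alpha}{\alpha}\Big).$$

*Proof.* Let $\epsilon'=c_1\log_2\alpha/\alpha$, and suppose that $\epsilon<\min(1/k,\epsilon')$. No cache can then receive an extra page, so the algorithm is an $(\alpha,\epsilon')$-approximation. For small $c_1$ we have $\epsilon'\le\epsilon_0$ and $1/\epsilon'\ge\sqrt\alpha$. Theorem 1 now gives $\alpha=\Omega(\alpha/c_1)$, which is false if $c_1$ is small enough. □

The bound $\Omega(\frac1\epsilon\log\frac1\epsilon)$ does not depend on caches sharing a site. Move each cache to a new site of its own, joined to its old site by an edge of length $1/U$. Every assignment becomes more expensive by the same amount, which is at most $C\cdot cap_u/U\le24\lambda n$. The gap shrinks by only a constant factor, although the aspect ratio increases.

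## 3 PAGE-PLACEMENT with Bounded Aspect Ratio

We now assume that distances between distinct sites lie in $[1,\rho]$. Call demand *remote* if it is served away from its own site. We will find a solution whose remote demand is at most $20/\epsilon$ times that of the optimum.

The difficulty is that moving demand affects both a page and a site, and the pattern of pages and sites is arbitrary. We let pages and sites decide separately which demand moves. We require their decisions to agree only in a constant number of totals, and repair the disagreements afterwards.

### 3.1 Algorithm

Fix $k$ and a rational $0<\epsilon\le1/2$. Scale demand so that $cap_u=1$, and set
$$\gamma=\epsilon/5,\qquad g=\gamma/k,\qquad \kappa=1+3.5\gamma .$$
Since $\gamma\le1/10$, we have $\frac1{1-2\gamma}+kg\le\kappa$ and $(1+\gamma)\kappa\le1+\epsilon$.

Let $D(p,v)$ be the demand for page $p$ at site $v$, and let $D(p)=\sum_vD(p,v)$. Divide each positive $D(p,v)$ into $\max(1,\lfloor\gamma D(p,v)\rfloor)$ equal *blocks*. Every block has size less than $2/\gamma$. If a pair $(p,v)$ has several blocks, each has size at least $1/\gamma$.

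The *type* of a block of size $x$ is $\lceil x/g\rceil$. A *piece* is an amount of cache capacity that is a positive multiple of $g$ and at most $\kappa$. There are constantly many types and piece sizes.

A *plan* consists of the following choices.

- Each page $p$ *releases* a set of its blocks, of total size $r_p$. It also asks for a multiset $H_p$ of pieces, of total size at least $r_p-\gamma(D(p)-r_p)$.
- Each site $v$ *evicts* a set of its blocks. For each remaining block, of type $t$ say, it makes a *reservation*, which is a multiset of pieces of total size $gt$. It also offers a multiset $H_v$ of further pieces. It packs all these pieces into its caches, with at most $k$ pieces and total size at most $\kappa$ in each cache.

Let $R$ be the set of all released blocks and $X$ the set of all evicted blocks. The choices must satisfy two conditions:

1. $R$ and $X$ contain the same number of blocks of each type.
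2. The multiset union of the $H_p$ equals the multiset union of the $H_v$.

The *weight* of the plan is the total size of $R$ plus the total size of $X$.

The algorithm finds a plan of least weight and turns it into a placement of pages by Lemma 8 below. It then assigns the users by min-cost flow, allowing $\lceil(1+\epsilon)cap_u\rceil$ users per cache in the original scale.

### 3.2 Analysis

Let $\mu$ be the remote demand of an optimal feasible assignment. We begin by showing that a light plan exists.

**Lemma 7.** *There is a plan of weight at most $4\mu/\gamma$.*

*Proof.* Let $L(p,v)$ be the demand for $p$ that the optimum serves at site $v$. Then $\sum_{p,v}|L(p,v)-D(p,v)|\le2\mu$. Call $(p,v)$ *bad* if $|L(p,v)-D(p,v)|>\gamma D(p,v)$, and *good* otherwise. Let $R=X$ consist of all blocks of bad pairs. Their total size is at most $2\mu/\gamma$.

A *share* is the positive amount of one page served by one cache in the optimum, so it is at most 1. For each good pair, distribute its shares among its blocks, always giving the next share to a block with the least total so far. A single block of size $x$ receives at least $(1-\gamma)x$. If there are several blocks of size $x$, their totals differ by at most $1\le\gamma x$, so each receives at least $(1-2\gamma)x$.

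Now divide every share by $1-2\gamma$ and round it up to a multiple of $g$. Each cache then contains at most $k$ pieces, of total size at most $\kappa$. A block of type $t$ in a good pair has pieces whose total is a multiple of $g$ and at least the block's size. This total is therefore at least $gt$. Shrink or delete pieces until it is exactly $gt$, and use them as the reservation.

Put the pieces of each bad pair $(p,v)$ into both $H_p$ and $H_v$. The good pairs of page $p$ serve at most $(1+\gamma)(D(p)-r_p)$ in the optimum. Hence the total size of $H_p$ is at least
$$D(p)-(1+\gamma)(D(p)-r_p)=r_p-\gamma(D(p)-r_p).\qquad\square$$

Next we show that every plan can be carried out, even when $R\ne X$.

**Lemma 8.** *A plan of weight $z$ gives a placement with at most $k$ pages per cache. This placement admits a fractional assignment with load at most $1+\epsilon$ per cache and remote demand at most $z$.*

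*Proof.* By condition 1, we can match $X\setminus R$ to $R\setminus X$ so that matched blocks have the same type. Serve each block outside $R\cup X$ in its own reservation. Serve each block of $X\setminus R$ in the reservation of its partner. The partner has a reservation because it was not evicted.

By condition 2, we can give each page $p$ offered pieces that match $H_p$. Every piece now belongs to at most one page. Store that page in the cache containing the piece. This puts at most $k$ pages in each cache.

Serve as much of the released demand of $p$ as possible in the pieces of $H_p$. At most $\gamma(D(p)-r_p)$ remains. Spread it over the pieces serving the unreleased blocks of $p$, in proportion to what they already serve.

No piece carries more than $1+\gamma$ times its size, so each load is at most $(1+\gamma)\kappa\le1+\epsilon$. Only blocks in $R\cup X$ can be remote. □

It remains to find the plan.

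**Lemma 9.** *For fixed $k$ and $\epsilon$, a plan of least weight can be found in polynomial time.*

*Proof.* The *signature* of a page's choice lists the number of released blocks of each type and the number of pieces of each size in $H_p$. Define the signature of a site's choice in the same way, using evicted blocks and $H_v$. There are no more blocks than users, and a plan offers at most $kC$ pieces. Hence there are polynomially many signatures.

For a page and a given signature, it is best to release the smallest blocks of each type. This minimizes both the weight and the required size of $H_p$.

For a site and a given signature, it is best to evict the smallest blocks of each type, since the existence of a packing depends only on the signature. There are constantly many possible reservations and constantly many ways to fill a cache with pieces. We test for a packing by enumerating how often each is used and comparing the counts.

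Finally, run a dynamic program over the pages and sites in any order. Its state is the sum of the page signatures chosen so far minus the sum of the site signatures. This is a vector of constant dimension with polynomially bounded entries. Conditions 1 and 2 say exactly that the final state is zero. □

Each remote user pays at least 1 in the optimum and at most $\rho$ in our solution. The fractional assignment therefore costs at most $(4\rho/\gamma)OPT$. By flow integrality, the final assignment costs no more. We combine this with Theorem 1, taking $r=\lfloor\min(\rho,\frac1{100}\log_{10}\frac1\epsilon)\rfloor$.

**Theorem 2.** *For fixed $k\ge1$ and rational $0<\epsilon\le1/2$, instances of aspect ratio at most $\rho$ have a $(20\rho/\epsilon,\epsilon)$-approximation. If $k\ge2$, $\epsilon\le\epsilon_0$ and $1\le\rho\le\log_2\frac1\epsilon$, this ratio is optimal up to an absolute constant factor unless P = NP.*

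## 4 PAGE-PLACEMENT with Memory Blowup

We return to arbitrary metrics and allow $\beta k$ pages per cache, for an integer $\beta\ge4$. Here $k$ and $\epsilon\in[0,1]$ may be part of the input. Let $T=\min(C,1/\epsilon)$, with $T=C$ if $\epsilon=0$.

Let $LP$ be the value of the linear program of [13], written for the original users. It minimizes $\sum_u\sum_cG_c(u)d(u,c)$ over variables in $[0,1]$, subject to

$$\begin{array}{rcll}
\sum_cG_c(u)&=&1&\forall u\\
G_c(u)&\le&I_c(p_u)&\forall u,c\\
\sum_pI_c(p)&\le&cap_p&\forall c\\
\sum_uG_c(u)&\le&cap_u&\forall c\\
\sum_{u:p_u=p}G_c(u)&\le&cap_u\,I_c(p)&\forall p,c.
\end{array}$$

### 4.1 Algorithm

Scale demand so that $cap_u=1$. The rounding theorem of [2] gives an assignment with at most $k$ pages per cache whose cost is at most 10 times the optimum under the first three constraints. Start from this assignment, and let $\ell_i$ be the load of cache $i$. Call $i$ a *sender* if $\ell_i>1$ and a *receiver* otherwise.

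Find a basic optimal solution $z\ge0$ of the following transportation problem from senders $i$ to receivers $j$:
$$\text{minimize }\sum_{i,j} z_{ij}d(i,j)\quad\text{subject to}\quad\sum_jz_{ij}=\ell_i-1,\quad\sum_iz_{ij}\le1-\ell_j .$$
The support of $z$ is a forest. Root each of its trees. For each receiver $j$, do the following.

1. If $j$ has a parent $i$, move $z_{ij}$ demand directly from $i$ to $j$.
2. Ignore the children $i$ of $j$ with $z_{ij}\le\epsilon$. Sort the other children by increasing distance from $j$. Place them in breadth-first order in a $(\beta-2)$-ary *relay tree* with root $j$.
3. Each sender $i$ in the relay tree passes to its relay parent the sum of $z_{i'j}$ over all $i'$ in its relay subtree, including $i$ itself.

A sender always passes demand that was initially assigned to it. Each cache stores the pages of the demand it receives, in addition to its initial pages. With this placement fixed, we assign the users by min-cost flow as before.

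### 4.2 Analysis

**Theorem 3.** *Whenever the linear program is feasible, the algorithm puts at most $\beta k$ pages and $\lceil(1+\epsilon)cap_u\rceil$ users on each cache, at cost $O(1+\log T/\log\beta)\cdot LP$.*

*Proof.* Moving each user from its initial cache to its fractional LP caches costs at most $11\,LP$ and leaves all loads at most 1. In this flow, each sender $i$ has net outflow at least $\ell_i-1$, and each receiver $j$ has net inflow at most $1-\ell_j$. Decompose the flow into paths, keep $\ell_i-1$ of the flow starting at each sender, and shortcut the paths. This shows that $z$ exists and costs at most $11\,LP$.

A sender belongs to at most one relay tree, where it passes at most 1. It passes at most $\ell_i-1$ in step 1. Its initial demand therefore suffices. The net changes in load are those prescribed by $z$, except on ignored edges. Each sender has at most one ignored edge, so all final loads are at most $1+\epsilon$.

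Each cache receives demand from at most $\beta-1$ others, and each of those initially had at most $k$ pages. So it ends with at most $\beta k$ pages.

A relay tree contains at most $T$ senders, so its depth is at most $h=1+\log_{\beta-2}T$. Every cache on the relay path from $i$ to $j$ is within $d(i,j)$ of $j$. The path therefore has length at most $2h\,d(i,j)$. The fractional assignment costs at most $(10+22h)LP$, and flow integrality completes the proof. □

We finish with an example showing that the depth of the relay trees is a real cost, which the linear program does not see.

**Theorem 4.** *For all integers $m,k\ge2$, there is a feasible instance with $m+1$ caches and $cap_p=k$ such that the following holds for all $\beta\ge1$ and $0\le\epsilon\le\frac1{2m}$. Every assignment with at most $\beta k$ pages and $\lceil(1+\epsilon)cap_u\rceil$ users per cache costs at least*
$$\frac14\left\lfloor\frac{\log(m/2)}{\log(\beta k)}\right\rfloor\cdot LP,\qquad\text{where }LP>0 .$$

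*Proof.* Place caches $0,1,\dots,m$ at mutual distance 1, with $cap_u=4m$. For $1\le i\le m$, page $i$ has $4m+4$ users, all at cache $i$. The instance is feasible: send $4(m-i+1)$ users of page $i$ to cache $i-1$.

For the linear program, set $I_i(i)=1$ and $I_0(i)=1/m$. Send a $1/(m+1)$ fraction of each user to cache 0 and serve the rest locally. All constraints hold, so $LP\le4m$. Some demand must be remote, so $LP>0$.

Now take an assignment as in the statement. Every load is at most $4m+2$, so each cache $i\ge1$ has a net outflow of at least 2 users. Draw an arc $i\to j$ whenever cache $j\ne i$ stores page $i$. All in-degrees are at most $\beta k$.

Let $h=\lfloor\log(m/2)/\log(\beta k)\rfloor$, and let $\phi(i)$ be the smaller of $h$ and the directed distance from $i$ to 0. At most $(\beta k)^h\le m/2$ caches have $\phi<h$. A remote user pays 1 and moves along one arc, which lowers $\phi$ by at most 1. Summing over users and using $\phi(0)=0$, the cost is at least $\sum_{i\ge1}2\phi(i)\ge mh$. □

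Taking $m=\lfloor T/2\rfloor$ shows that, for fixed $k\ge2$, Theorem 3 has the best possible order relative to $LP$. With $\epsilon=0$, even the $O(\log C)$ memory blowup of [13] leaves a gap of $\Omega(\log C/\log\log C)$. Theorem 4 limits this linear program only; it is not a hardness result.

## 5 Open Problems

The main remaining question is whether the ratio $O(\frac1\epsilon\log\frac1\epsilon)$ can be attained with exact memory in every metric. Our reduction needs two pages per cache, so it leaves the case $cap_p=1$ open. It would also be useful to make the running time in Theorem 2 polynomial when $cap_p$ is part of the input. Finally, a stronger relaxation might avoid the example of Theorem 4 and give a constant ratio with exact user capacities and constant memory blowup.

## A Proofs for Section 2

### A.1 Lemma 1

Given a satisfying truth assignment, point each edge of weight 5 to its false literal. Point each edge of weight 1 to its literal if that literal is true, and to its clause otherwise. Each literal receives weight at most 5, and each clause receives at most 2.

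Conversely, given an orientation, declare a literal false when its edge of weight 5 points to it. Consider a falsified clause. If all three of its edges point to it, the clause is overloaded. Otherwise one of them points to a false literal, which receives weight at least 6 and is overloaded. Each vertex accounts for at most five clauses in this way. At least $5\eta n/3$ clauses are falsified, so at least $\eta n/3$ vertices are overloaded.

### A.2 Lemma 2

Any two sites of $B(v)$ are within distance $2r-1$ in the line graph. That graph has degree at most 10, so each site has fewer than $N=100^r$ other sites within this distance. Greedily choose colors $\chi(e)\in\{1,\dots,N\}$ so that distinct sites within line-graph distance $2r-1$ have different colors. With $Y=7N^6$, define
$$s(e)=\sum_{i=1}^6\chi(e)^i\,Y^{i-1}<Y^6\le10^{78r}.$$
Different colors give different values, which proves the first property.

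A sum of at most six such values has no carries in base $Y$. Its digits are therefore the first six power sums of the colors involved. By Newton's identities, these power sums determine a multiset of any given size $j\le6$. This proves the second property.
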